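# Instance-optimal decentralized learning in every stochastic game with average-reward objective

Claude

*Autonomous unpublished manuscript*

## Abstract

In an average-reward zero-sum stochastic game, regret is measured against $T$ times the value, an amount that even a player who knows the game may be unable to guarantee. We ask how much of the regret is really due to learning. For the largest regret reached during $T$ rounds, the answer is a factor polylogarithmic in $T$, in every finite game, with no communicating or span assumption.

A polynomial-time learner who is told only the value is, with high probability, within a factor $\tilde O(S^2AB)$ of the best median regret of a player who is told everything. Each game has an optimal regret exponent $\theta$, every rational number in $(0,1)$ occurs, and one algorithm that is told nothing about the game attains $\tilde O(T^\theta)$ in all of them. Finally, up to game-dependent constants and an additive $\sqrt T$, this rate is the expected regret of an informed player whose opponent may end the game at will.

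## 1 Introduction

Stochastic games are the standard model for competitive reinforcement learning. In the decentralized problem, a learner controls one player of an unknown game and faces an arbitrary opponent. Under the average-reward criterion, its regret is the difference between $TJ^*$, where $J^*$ is the value, and the reward it collects in $T$ rounds.

Cravic, Gast and Gaujal [8] assume that the learner can reach every state against every opponent policy. Their DONQ-learning algorithm has regret of order $T^{2/3}$ in expectation and $T^{3/4}$ with high probability. Two features of their analysis motivate this paper. First, the gap between the two rates comes from a martingale generated by the players' own randomization, a kind of noise that an informed player also faces. Second, their structural assumption is used to bound the span of value functions, and this span limits an informed player too.

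This suggests a question. **In a given game, how much regret is caused by not knowing the game, and how much is the cost of playing it?** We answer it by comparing the learner, game by game, with the best informed player. The comparison is meaningful in all finite games, including those whose Bellman equation has no solution.

### 1.1 Our contribution

Let $\overline{\mathrm{Reg}}(T)$ be the largest regret reached up to time $T$, and let $\mathrm{Med}(T)$ be the smallest median of $\overline{\mathrm{Reg}}(T)$ that an informed player can guarantee. There are $S$ states, and the players have $A$ and $B$ actions.

- **One number can replace the model.** Given only $J^*$, a polynomial-time algorithm achieves $\overline{\mathrm{Reg}}(T)\le\tilde O(S^2AB)(1+\mathrm{Med}(T))$ with high probability, uniformly over games and horizons (Theorem 1).
- **Each game has its own exponent.** We have $1+\mathrm{Med}(T)\asymp T^\theta$ for a rational $\theta<1$. A single algorithm, given neither $J^*$ nor $\theta$, attains this rate up to logarithms (Theorem 2).
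- **Above $\sqrt T$, not knowing the game costs the same as not knowing when it ends.** In a fixed game, $\mathrm{Med}(T)$ is determined by an informed stopping game, up to constants and an additive $\sqrt T$ (Theorem 3). In particular, the regret is $\tilde O(\sqrt T+sp(V^*_{1-1/T}))$, so the span of the discounted value enters additively.

Propositions 1 and 2 show that all rational exponents occur and that the qualifications in these statements are needed.

*Outline.* Section 2 gives the definitions and Section 3 the algorithms. Section 4 states the results and derives them from four lemmas. Section 5 proves the main lemmas, and the Appendix contains the remaining proofs.

### 1.2 Related work

**Decentralized learning in stochastic games:** Under a finite diameter, Wei et al. [20] prove a regret of order $T^{2/3}$, Jafarnia-Jahromi et al. [14] prove a Bayesian regret of order $\sqrt T$, and [8] gives model-free bounds. Liu et al. [17] obtain square-root regret in episodic games with unobserved opponent actions. These are bounds over a class of games. They do not identify the best rate in a given game.

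**Instance-dependent bounds:** The closest work we know is that of Zamir et al. [21]. In weakly communicating Markov decision processes (MDPs) with known bias span, they obtain $\tilde O(\sqrt{SA\,\mathrm{Var}}+sp(h^*)S^2A)$, where $\mathrm{Var}$ is a variance accumulated along the learner's trajectory. They also prove that an unknown span has a price, and our Proposition 2(i) is in the same spirit. Our benchmark is instead the best performance of any informed strategy. The benefit of knowing the optimal value appears, for bandits, in [5].

**Algorithmic techniques:** We borrow doubling epochs [15], span-constrained planning [1, 11], bonuses of order $1/n$ [16], and the separation of known from unknown triples [4]. Hellinger distance is used for second-order regret bounds in [19]. Exponential utility is usually an objective [13, 10], whereas we use it as a tool. Our exponent estimator prefers the most degenerate plausible hypothesis, as in Cover's test [6].

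**Asymptotic theory:** The semialgebraic approach is due to Bewley and Kohlberg [2]. Mertens and Neyman [18] adapt a discount factor to past payoffs, and our Lemma 3 similarly adapts a precision parameter to the state. Our first family of examples is a variant of Purgatory [12].

## 2 Preliminaries

### 2.1 Stochastic game model and notations

A game is $G=(\mathcal S,\mathcal A,\mathcal B,r,P)$, with finite sets of sizes $S,A,B$. Write $\mathcal Z=\mathcal S\times\mathcal A\times\mathcal B$. In round $t$, both players see $s_t$ and choose $a_t,b_t$ simultaneously. With $z_t=(s_t,a_t,b_t)$, the learner receives $r_t=r(z_t)\in[0,1]$, and $s_{t+1}\sim P(\cdot|z_t)$. The learner observes $b_t$, $r_t$ and $s_{t+1}$. The opponent may use the whole history and may know $G$ and the learner's algorithm.

We write $Ph(z)=\sum_{s'}P(s'|z)h(s')$ and $sp(h)=\max h-\min h$. The value of a matrix game is denoted by $\mathrm{val}$. The Shapley operator
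$$\Psi h(s)=\mathrm{val}\,(r+Ph)(s,\cdot,\cdot)$$
is monotone and commutes with adding constants. The symbol $C_G$ denotes constants that depend only on $G$ and may change from line to line.

### 2.2 Average-reward and game structure

The discounted value solves $V^*_\gamma=\Psi(\gamma V^*_\gamma)$. In every finite game, the limits
$$J^*(s)=\lim_{n\to\infty}\Psi^n0(s)/n=\lim_{\gamma\to1}(1-\gamma)V^*_\gamma(s)$$
exist and agree [2]. We set $J^*=\min_sJ^*(s)$. This is the benchmark of [8] whenever the value does not depend on the state. We make no structural assumption.

For $\varepsilon>0$, define
$$\sigma(\varepsilon)=\min\{sp(h):\Psi h\ge h+J^*-\varepsilon\}.$$
The constraint holds for $h=\gamma V^*_\gamma$ with $\gamma$ close to 1, and the minimum is attained by compactness. In general, $\sigma(\varepsilon)$ is unbounded as $\varepsilon\to0$.

### 2.3 Learning objective

Let
$$\mathrm{Reg}(t)=\sum_{i=1}^t(J^*-r_i),\qquad \overline{\mathrm{Reg}}(T)=\max_{0\le t\le T}\mathrm{Reg}(t).$$
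Every upper bound on $\overline{\mathrm{Reg}}(T)$ applies to the usual regret $\mathrm{Reg}(T)$. We use two benchmarks, both for a player who knows $G$.

- $\mathrm{Med}(T)$ is the least $R$ such that, from each initial state, some strategy guarantees $\mathbb P(\overline{\mathrm{Reg}}(T)>R)\le1/2$ against every opponent.
- $\mathrm{Stop}(T)$ is the least $R$ such that, from each initial state, some strategy guarantees $\mathbb E[\mathrm{Reg}(\tau)]\le R$ against every opponent and every stopping time $0\le\tau\le T$.

The variable $\overline{\mathrm{Reg}}(T)$ takes finitely many values, so the first minimum exists. It is a lower bound for all algorithms: from the worst initial state, some opponent forces $\overline{\mathrm{Reg}}(T)\ge\mathrm{Med}(T)$ with probability above $1/2$.

For the second benchmark, backward induction gives $\mathrm{Stop}(T)=-\min_sw_T(s)$, where
$$w_0=0,\qquad w_{k+1}=\min(0,\Psi w_k-J^*).\tag{1}$$

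### 2.4 Background on semialgebraic sets

We use three standard facts [3, 9].

**(F1)** Sets defined by first-order formulas over the ordered field $\mathbb R$ are semialgebraic. A semialgebraic family of nonempty sets has a semialgebraic selection.

**(F2)** Near $+\infty$ or $0^+$, a semialgebraic function of one variable $x$ is either identically zero or equivalent to $cx^\beta$, with $c\ne0$ and $\beta$ rational.

**(F3)** Given finitely many semialgebraic subsets of a compact semialgebraic set, the latter has a finite partition into cells such that each subset is a union of cells. Moreover, the closure of a cell consists of that cell and cells of smaller dimension.

### 2.5 Certificates

Fix a scale $H\ge16$ and let $\varphi_k(x)=x-kx^2/H$. For $\rho\in[0,1]$, $h\in[0,H/16]^{\mathcal S}$ and $z=(s,a,b)$, put
$$X_{\rho,h}(z,s')=r(z)-\rho+h(s')-h(s).$$
Then $|X_{\rho,h}|\le H/8$. For $W\subseteq\mathcal Z$, define
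$$Q^W_{\rho,h}(z)=\begin{cases}\sum_{s'}P(s'|z)\,\varphi_4(X_{\rho,h}(z,s'))&z\in W,\\ H/8&z\notin W.\end{cases}$$

We call $(\rho,h)$ a *certificate on $W$* if $\mathrm{val}\,Q^W_{\rho,h}(s,\cdot,\cdot)\ge0$ for all $s$. For $W=\mathcal Z$, this is a Bellman inequality in which the drift must also pay for the second moment.

The pair $(0,0)$ is a certificate, so by compactness there is a largest certified $\rho$. We denote it by $J^W_H$ and write $J_H=J_H^{\mathcal Z}$. The quantity $J_H^W$ is nondecreasing in $H$ and is at least $J_H$. It depends only on the rewards and transitions of the triples in $W$, which form a point $x_W$ of $\Theta_W=([0,1]\times\Delta_{\mathcal S})^W$.

Let $J^W_\infty=\lim_HJ^W_H$. By (F1) and (F2), there are two cases.

- If $J^W_\infty-J^W_H$ is eventually zero, set $\theta_W=0$.
- Otherwise $J^W_\infty-J^W_H\sim cH^{-\alpha}$ with $\alpha>0$ rational. Set $\theta_W=1/(1+\alpha)$.

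The *exponent of the game* is $\theta=\theta_{\mathcal Z}$.

## 3 The RAON-learning Algorithm

Risk-Averse Optimistic Nash learning (RAON-learning) searches for a certificate in the empirical model. It uses $\varphi_2$ in place of $\varphi_4$. The difference between the two, together with a bonus of order $1/n$, absorbs the estimation error. For $T\ge3$ and $\delta\in(0,1)$, let
$$\iota=S\log(T+1)+\log(SABT/\delta),\qquad\Lambda=SAB(2+\log_2T),\qquad K=\iota\Lambda.$$

> **Algorithm 1: RAON-learning.** Parameters: $H\ge16$, $T$, $\delta$.
>
> Before the first round, and whenever the visit count of a triple has just reached one of $1,2,4,\dots$, plan as follows.
>
> 1. Let $n(z)$ be the visit counts and $\hat P$ the empirical transitions. Set $\hat Q_{\rho,h}(z)=H/8$ if $n(z)=0$, and otherwise
> $$\hat Q_{\rho,h}(z)=\min\Big\{\frac H8,\ \sum_{s'}\hat P(s'|z)\varphi_2(X_{\rho,h}(z,s'))+\frac{2H\iota}{n(z)}\Big\}.$$
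> 2. Set $\rho=1$ and $h\equiv H/16$.
> 3. While some state $s$ has $\mathrm{val}\,\hat Q_{\rho,h}(s,\cdot,\cdot)<-2/T$, decrease $h(s)$ by $1/T$. If this makes $h(s)$ negative, decrease $\rho$ by $1/T$ and reset $h\equiv H/16$.
> 4. For each $s$, let $\mu(\cdot|s)$ be a maximin strategy of $\hat Q_{\rho,h}(s,\cdot,\cdot)$.
>
> In each round, play $a_t\sim\mu(\cdot|s_t)$.

Step 3 terminates, because $\hat Q_{0,h}\ge0$ when $h$ is constant. It remains to choose $H$. If $J^*$ is known, the learner can monitor its own regret.

> **Algorithm 2: known value.** Run Algorithm 1 with $H=16$. Whenever the regret of the current run exceeds $8HK$, double $H$ and start a fresh run.

Otherwise, the learner estimates the exponent of the part of the game that the opponent has let it see. The estimator $\hat\theta_W$ is provided by Lemma 4.

> **Algorithm 3: no prior knowledge.** Let $\ell=\lceil\log(T/\delta)\rceil$ and $\xi=\sqrt{\log(2S^2AB/\delta)/(2\ell^2)}$. Repeat the following phase.
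>
> 1. Let $W$ be the set of triples visited at least $\ell^2$ times since round 1. Estimate $x_W$ by $\hat x_W$, using the first $\ell^2$ visits of each triple. Set $\hat\theta=\hat\theta_W(\hat x_W,\xi)$.
> 2. For $j=0,1,\dots$, run a fresh copy of Algorithm 1 for a block of $2^j\ell^3$ rounds, with parameters $H_j=16\ell\,2^{j\hat\theta}$, $T$ and $\delta/T$.
> 3. End the phase immediately after any round with $z_t\notin W$.

## 4 Theoretical guarantees

### 4.1 Main results: Regret Guarantees

The upper bounds hold for every finite game, initial state and opponent.

**Theorem 1.** *There is an absolute constant $C$ such that, with probability at least $1-2\delta$, Algorithm 2 satisfies*
$$\overline{\mathrm{Reg}}(T)\le CK\big(1+\mathrm{Med}(\lceil T/K\rceil)\big)\le CK\big(1+\mathrm{Med}(T)\big).$$

Here $K=\tilde O(S^2AB)$, and no other property of the game enters the ratio.

**Theorem 2.** *Every game satisfies $C_G^{-1}T^\theta\le1+\mathrm{Med}(T)\le C_GT^\theta$. With probability at least $1-3\delta$, Algorithm 3 satisfies*
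$$\overline{\mathrm{Reg}}(T)\le C_G\,T^\theta\log^6(T/\delta).$$

Taking $\delta=1/T$ gives the same rates in expectation. Since no strategy can guarantee $\mathbb E[\overline{\mathrm{Reg}}(T)]<\mathrm{Med}(T)/2$ from every state, the optimal expected and high-probability rates of $\overline{\mathrm{Reg}}$ agree up to logarithms.

The next theorem is stronger in a different direction. The recursion (1) involves only expectations, yet it controls the fluctuations of the regret as well.

**Theorem 3.** *Every game satisfies*
$$\mathrm{Stop}(T)\le76\,(1+\mathrm{Med}(T)),\qquad \mathrm{Med}(T)\le C_G\big(\mathrm{Stop}(T)+\sqrt T\big).$$

**Corollary 1.** *With probability at least $1-3\delta$, Algorithm 3 satisfies*
$$\overline{\mathrm{Reg}}(T)\le C_G\big(\sqrt T+sp(V^*_{1-1/T})\big)\log^6(T/\delta).$$

Under the assumption of [8], the span is at most the diameter, so $\theta\le1/2$. Even in that class there are infinitely many exponents.

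**Proposition 1.**

1. *Every rational number in $(0,1)$ is the exponent of a game whose value is state-independent and in which $\overline{\mathrm{Reg}}=\mathrm{Reg}$.*
2. *For every integer $q\ge1$, some one-state game has $\theta=1/(q+1)$ and $\mathrm{Stop}\equiv0$.*

The case $q=1$ shows that the term $\sqrt T$ in Theorem 3 is needed. The other qualifications are needed too.

**Proposition 2.** *Let $T$ be a positive multiple of 100.*

*(i) Theorem 1 needs $J^*$. For every algorithm that is not given $J^*$, there is a two-state MDP in which $\overline{\mathrm{Reg}}(T)>\frac{\sqrt T}5(1+\mathrm{Med}(T))$ with probability at least $1/4$.*

*(ii) Theorem 1 needs the running maximum. There are two MDPs with $J^*=1/2$ in which an informed player achieves $\mathrm{Reg}(T)\le0$ with probability at least $0.99$. Every algorithm has $\mathrm{Reg}(T)\ge T/200$ with probability at least $0.45$ in one of them.*

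*(iii) The constant in Theorem 3 must depend on the game. Some two-state Markov chain has $\mathrm{Stop}(T)\le\sqrt T$ and $1+\mathrm{Med}(T)\ge cT^{3/4}$, where $c>0$ is absolute.*

### 4.2 Computational complexity

Algorithm 1 is model-based and stores $O(S^2AB)$ numbers. It plans at most $\Lambda$ times. Each plan makes $O(SHT^2)$ decrements, and each decrement requires at most $S$ linear programs. In Algorithm 2, a run with $8HK\ge T$ is never abandoned, so its running time is polynomial in $S,A,B,T$.

Algorithm 3 also uses partitions of the sets $\Theta_W$. These depend only on $S,A,B$, but we do not claim that they can be computed efficiently.

### 4.3 Proofs of Theorems 1, 2 and 3

The first lemma says that a certified gain can be learned.

**Lemma 1.** *With probability at least $1-2\delta$, Algorithm 1 satisfies*
$$\sum_{i=1}^t(J^W_H-r_i)\le7HK$$
*for all $t\le T$ and all $W\supseteq\{z_1,\dots,z_{t-1}\}$.*

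The second says that certificates capture what informed strategies can do, including history-dependent ones.

**Lemma 2.**

*(a) For $H\ge16$, we have $J_H\le J^*$. Both $\mathrm{Med}(T)$ and $\mathrm{Stop}(T)$ are at most $T(J^*-J_H)+H$.*

*(b) If $L=1+\mathrm{Med}(n)$ and $H\ge72L$, then $J_H\ge J^*-4L/n$.*

The third says that, in a fixed game, a large span does not make the second moment expensive.

**Lemma 3.** *For each game there are $\varepsilon_0>0$ and $C_0\ge16$ such that, if $0<\varepsilon\le\varepsilon_0$ and $H\ge C_0(1+\sigma(\varepsilon))$, then $J_H\ge J^*-\varepsilon-C_0/H$.*

Together with Lemma 2(a), this gives $J_\infty^{\mathcal Z}=J^*$. The last lemma says that the exponent can be identified exactly, although it is discontinuous in the data.

**Lemma 4.** *For each $W$ there is a map $\hat\theta_W$, with values in $[0,1)$, with the following property. Each $x\in\Theta_W$ has a radius $\xi_0>0$ such that $\hat\theta_W(\hat x,\xi)=\theta_W(x)$ whenever $\hat x\in\Theta_W$ and $\|\hat x-x\|_\infty\le\xi\le\xi_0$.*

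#### 4.3.1 Proof of Theorem 1

Let $L=1+\mathrm{Med}(\lceil T/K\rceil)$, and let $H_0<144L$ be the first power of two that is at least $72L$. Lemma 2(b) gives
$$T(J^*-J_{H_0})\le4LK\le H_0K.$$
Suppose the run with scale $H_0$ starts. By Lemma 1, with conditional probability at least $1-2\delta$, its regret never exceeds $8H_0K$, so it is the last run.

An earlier run with scale $H$ has regret at most $8HK+1\le9HK$ at all its times. The earlier scales sum to at most $H_0$. Hence $\overline{\mathrm{Reg}}(T)\le17H_0K\le2448\,KL$. Finally, $\mathrm{Med}$ is nondecreasing. ∎

#### 4.3.2 Proof of Theorem 2

*The exponent.* If $J_H=J^*$ for some $H$, then $\mathrm{Med}$ is bounded by Lemma 2(a). Otherwise $J^*-J_H\asymp H^{-\alpha}$ on $[16,\infty)$, and $1-\alpha\theta=\theta$. Lemma 2(a) with $H=16T^\theta$ gives the upper bound. For $L=1+\mathrm{Med}(T)$, Lemma 2(b) gives $(72L)^{-\alpha}\le C_GL/T$, which is the lower bound.

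*The good event.* By Hoeffding's inequality, with probability at least $1-\delta$, every phase has $\|\hat x_W-x_W\|_\infty\le\xi$. There are at most $T$ blocks, so with probability at least $1-2\delta$, Lemma 1 holds in all of them. We work on the intersection of these events.

As $T\to\infty$, we have $\xi\to0$ and $\ell\to\infty$ uniformly in $\delta$. There are finitely many sets $W$. Thus, beyond a threshold $T_0(G)$, every phase has $\hat\theta=\theta_W$ and
$$2^j\big(J^W_\infty-J^W_{H_j}\big)\le C_G2^{j\theta_W}\qquad\text{for all }j.$$
For $T\le T_0(G)$, the regret is at most $T_0(G)$.

*One phase.* All triples played in a phase, except possibly the last, belong to $W$. Each block has $K\le C_G\ell^2$. By Lemma 1, at any time in block $j$, the sum of $J^W_\infty-r_t$ since the start of that block is at most $C_G\ell^32^{j\theta_W}$. The preceding blocks contain $(2^j-1)\ell^3$ rounds, and $J^W_\infty\ge J^*$. The regret since the start of the phase is therefore at most
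$$\ell^3\Big[C_G(j+1)2^{j\theta_W}-(J^W_\infty-J^*)(2^j-1)\Big].\tag{2}$$

If $J^W_\infty>J^*$, the bracket is bounded above uniformly in $j$, because $\theta_W<1$. If $J^W_\infty=J^*$, then $J^W_H\ge J_H$ implies $\theta_W\le\theta$. Since $2^j\le T+1$, in both cases (2) is at most $C_G\ell^4T^\theta$.

Each triple ends at most $\ell^2$ phases, so there are at most $SAB\ell^2+1$ phases. Summing completes the proof. ∎

#### 4.3.3 Proof of Theorem 3 and Corollary 1

For the first inequality, apply both parts of Lemma 2 with $n=T$ and $H=72L$.

For the second, let $\varepsilon=(1+\mathrm{Stop}(T))/T$. If $\varepsilon>\varepsilon_0$, the bound $\mathrm{Med}(T)\le T$ suffices. Otherwise, set $h=\max_{0\le k<T}(w_k+k\varepsilon)$, so that $0\le h\le T\varepsilon$. By (1), and since $w_T+T\varepsilon\ge w_0$,
$$\Psi h\ge J^*-\varepsilon+\max_{1\le k\le T}(w_k+k\varepsilon)\ge J^*-\varepsilon+h.$$
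Thus $\sigma(\varepsilon)\le1+\mathrm{Stop}(T)$. Lemmas 3 and 2(a) with $H=C_0(2+\mathrm{Stop}(T)+\sqrt T)$ prove the theorem.

For the corollary, take $\gamma=1-1/T$ and $h=\gamma V^*_\gamma$, so that $\Psi h-h=V^*_\gamma/T$. Iterating $\Psi h\le h+\max V^*_\gamma/T$ shows that $J^*\le\max V^*_\gamma/T$. Hence $\Psi h\ge h+J^*-sp(V^*_\gamma)/T$. Playing maximin in $r+Ph$ and applying optional stopping gives $\mathrm{Stop}(T)\le2\,sp(V^*_\gamma)$. Now apply Theorems 2 and 3. ∎

## 5 Proofs of main Lemmas

We repeatedly use Ville's inequality: a nonnegative supermartingale that starts at 1 ever reaches $1/\delta$ with probability at most $\delta$. We also use
$$e^{-x/H}\le1-\varphi_1(x)/H\qquad(|x|\le H).\tag{3}$$

### 5.1 Proof of Lemma 1

*Concentration.* Let $d(p,q)=\sum_{s'}(\sqrt{p(s')}-\sqrt{q(s')})^2$. This quantity is symmetric and at most $\mathrm{KL}(p\|q)$. The empirical law $\hat p$ of $n$ independent samples from $p$ satisfies
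$$\mathbb P(\mathrm{KL}(\hat p\|p)>x)\le(n+1)^Se^{-nx}$$
[7, Theorem 11.2.1]. Draw the successive transitions of each triple in advance. A union bound shows that the following event has probability at least $1-\delta$.

> $\mathcal E_\delta$: in every plan, each visited triple satisfies $d(\hat P(\cdot|z),P(\cdot|z))\le\iota/n(z)$.

*Change of model.* For numbers $p,q\ge0$ and $v=\sqrt p-\sqrt q$, we have the identity
$$p(y-y^2)-q(y-2y^2)=\big(\sqrt q\,y+v(1-y)\big)^2-v^2(1-y)(1-2y).$$
For $|y|\le1/2$, the right side is at least $-3v^2$. Sum over next states, first with $y=2X/H$ and then with $y=X/H$. On $\mathcal E_\delta$, for every visited $z$ and every $X=X_{\rho,h}(z,\cdot)$, this gives
$$\mathbb E_{\hat P}\,\varphi_2(X)\ge\mathbb E_P\,\varphi_4(X)-\frac{3H\iota}{2n(z)},\qquad \mathbb E_P\,\varphi_1(X)\ge\mathbb E_{\hat P}\,\varphi_2(X)-\frac{3H\iota}{n(z)}.\tag{4}$$

*Optimism.* Consider a plan in which all visited triples belong to $W$. On $\mathcal E_\delta$, the first inequality in (4) and $Q^W\le H/8$ give $\hat Q_{\rho,h}\ge Q^W_{\rho,h}$ for all $(\rho,h)$. Let $(\rho^\circ,h^\circ)$ be a certificate on $W$ with $\rho^\circ=J^W_H$.

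Suppose Step 3 reaches a value $\rho\le\rho^\circ$. At that moment $h\equiv H/16\ge h^\circ$. We show that $h\ge h^\circ$ persists. If $h\ge h^\circ$ and $h(s)<h^\circ(s)+1/T$, then $X_{\rho,h}\ge X_{\rho^\circ,h^\circ}-1/T$ on all transitions out of $s$. On $[-H/8,H/8]$, the function $\varphi_2$ is increasing and 2-Lipschitz. Hence $\mathrm{val}\,\hat Q_{\rho,h}(s,\cdot,\cdot)\ge-2/T$, and $s$ is not selected.

Thus $h$ never becomes negative and $\rho$ is not decreased again. The plan returns
$$\rho\ge J^W_H-1/T.\tag{5}$$

*Regret.* Index by $t$ the objects of the plan in force at round $t$. Let $X_t=X_{\rho_t,h_t}(z_t,s_{t+1})$ and $c_t(z)=\iota/\max(1,n_t(z))$. On $\mathcal E_\delta$, each triple satisfies
$$\mathbb E_P\,\varphi_1(X)\ge\hat Q_t(z)-5Hc_t(z).$$
This follows from (4) for visited triples, and from $|X|\le H/8$ for the others. Using (3) and $1-\hat Q_t/H\ge7/8$,
$$\mathbb E_P\,e^{-X/H}\le1-\hat Q_t(z)/H+5c_t(z)\le\big(1-\hat Q_t(z)/H\big)e^{6c_t(z)}.$$

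For every $b$, the average of $\hat Q_t(s_t,\cdot,b)$ under $\mu_t$ is at least $-2/T$. Therefore
$$\exp\sum_{i\le t}\Big(-\frac{X_i}H-6c_i(z_i)-\frac2{TH}\Big)$$
is a supermartingale, if we stop it at the first plan that violates $\mathcal E_\delta$. With probability at least $1-2\delta$, the event $\mathcal E_\delta$ holds and, for all $t\le T$,
$$-\sum_{i\le t}X_i\le H\log(1/\delta)+6H\sum_{i\le t}c_i(z_i)+2.$$

The first visit of a triple contributes $\iota$ to the last sum. The visits whose previous count lies in $[2^k,2^{k+1})$ contribute at most $\iota$ together. So the sum is at most $\iota\Lambda=K$.

There are at most $\Lambda$ plans, and within each the increments of $h$ telescope to at most $H/16$. With (5),
$$\sum_{i\le t}(J^W_H-r_i)\le H\log(1/\delta)+6HK+H\Lambda/16+3\le7HK.\qquad∎$$

### 5.2 Proof of Lemma 2

**(a)** Take a certificate $(J_H,h)$ and play its maximin strategies. Since $\varphi_4(x)\le x$, we have $\Psi h\ge h+J_H$, and iteration gives $J_H\le J^*$. For $t\le T$,
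$$\mathrm{Reg}(t)\le T(J^*-J_H)+H/16-\sum_{i\le t}X_i.$$
The sum is a submartingale, which gives the bound on $\mathrm{Stop}(T)$. By (3) and $\varphi_1\ge\varphi_4$, the process $\exp(-\sum_{i\le t}X_i/H)$ is a supermartingale. Ville's inequality and $1/16+\log2<1$ give the bound on $\mathrm{Med}(T)$.

**(b)** Let $\rho=J^*-4L/n$ and $\eta=12/H\le1/(6L)$. We may assume $\rho>0$.

*From a median to an exponential moment.* Let an informed player play in blocks. In each block it uses a strategy that achieves $\mathrm{Med}(n)$ from the block's initial state. A block *fails*, and ends at once, if its regret exceeds $\mathrm{Med}(n)$. Otherwise it *succeeds* after $n$ rounds. Given the past, a block fails with probability at most $1/2$.

Within a block, all partial sums of $\rho-r_t$ are at most $L$. Over a successful block, the total is at most $-3L$. Let $Y_k$ be the walk that starts at 0 and moves by $+L$ at a failure and by $-3L$ at a success. Since $(e^{1/2}+e^{-3/2})/2<1$, the process $e^{Y_k/(2L)}$ is a supermartingale. Thus $\mathbb P(\sup_kY_k\ge y)\le e^{-y/(2L)}$. Against every opponent,
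$$\mathbb E\sup_t\exp\Big(\eta\sum_{i\le t}(\rho-r_i)\Big)\le\mathbb E\,e^{\eta(L+\sup_kY_k)}\le\frac{e^{\eta L}}{1-2\eta L}<2.\tag{6}$$

*From the moment to a certificate.* Set $u_0\equiv1$ and
$$u_{k+1}(s)=\max\Big\{1,\ \min_{\mu\in\Delta_{\mathcal A}}\max_b\sum_a\mu(a)\,e^{\eta(\rho-r(s,a,b))}Pu_k(s,a,b)\Big\}.$$
By the minimax theorem and backward induction, the opponent has a strategy and a stopping time $\tau\le k$ that force
$$\mathbb E\exp\Big(\eta\sum_{i\le\tau}(\rho-r_i)\Big)\ge u_k(s)$$
from $s$, against every strategy. By (6), $u_k\le2$. The sequence is nondecreasing, so it converges to a fixed point $u\in[1,2]^{\mathcal S}$ of the recursion.

Put $h=\eta^{-1}\log(2/u)$, which takes values in $[0,H/16]$. At each state, the fixed-point equation provides a mixed action for which $X=X_{\rho,h}$ satisfies $\mathbb E\,e^{-\eta X}\le1$ against every $b$.

We have $\eta X\le1/6+\log2<1$, and $e^{-y}\ge1-y+y^2/3$ for $y\le1$. Hence $\mathbb E[X-\eta X^2/3]\ge0$. Since $\eta/3=4/H$, the pair $(\rho,h)$ is a certificate. ∎

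### 5.3 Proof of Lemma 3

We glue together approximate solutions of different precisions. The gluing makes large upward jumps larger, and large downward jumps smaller, than each local solution requires. The resulting slack pays for the second moment.

*Classes of states.* By (F1), there is a semialgebraic family $h_\varepsilon$ with
$$\Psi h_\varepsilon\ge h_\varepsilon+J^*-\varepsilon,\qquad sp(h_\varepsilon)=\sigma(\varepsilon).$$
Call two states equivalent if their difference under $h_\varepsilon$ stays bounded as $\varepsilon\to0$. Let $D_0$ bound all such differences for small $\varepsilon$. By (F2), we can order the classes as $\mathcal C_1,\dots,\mathcal C_k$, with representatives $o_1,\dots,o_k$, so that
$$g_i(\varepsilon):=h_\varepsilon(o_{i+1})-h_\varepsilon(o_i)\sim c_i\varepsilon^{-\beta_i},\qquad c_i,\beta_i>0.$$

Fix $\lambda\in(0,1)$ with $\lambda^{-\beta_i}>4$ for all $i$, and let $\varepsilon_j=\lambda^j\varepsilon$. For small $\varepsilon$, we have $g_i(\varepsilon_{j+1})\ge4g_i(\varepsilon_j)$ for all $i,j<k$. Define
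$$h(s)=h_{\varepsilon_j}(s)-h_{\varepsilon_j}(o_j)+\sum_{i<j}2g_i(\varepsilon_i)\qquad(s\in\mathcal C_j).$$
Since $g_i(\varepsilon_i)\le C_Gg_i(\varepsilon)\le C_G\sigma(\varepsilon)$, we have $sp(h)\le C_G(1+\sigma(\varepsilon))$.

*Jumps between classes create slack.* For $s\in\mathcal C_j$ and $s'\in\mathcal C_l$, let
$$\Delta=h(s')-h(s),\qquad\Delta'=h_{\varepsilon_j}(s')-h_{\varepsilon_j}(s).$$

- If $l=j$, then $\Delta=\Delta'$ and $|\Delta|\le D_0$.
- If $l>j$, each gap crossed has $i\ge j$, so $g_i(\varepsilon_i)\ge g_i(\varepsilon_j)$. Hence $\Delta'\le\Delta/2+3D_0$, and $\Delta\to+\infty$ as $\varepsilon\to0$.
- If $l<j$, each gap crossed has $i<j$, so $g_i(\varepsilon_j)\ge4g_i(\varepsilon_i)$. Hence $\Delta'\le2\Delta+6D_0$, and $\Delta\to-\infty$ as $\varepsilon\to0$.

Put $U=|\Delta|\mathbf 1(l\ne j)$. For small $\varepsilon$, all three cases give $\Delta\ge\Delta'+U/3$.

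*The certificate.* Take $H\ge\max(16,24\,sp(h))$ and $\rho=J^*-\varepsilon-8(1+D_0^2)/H$. We may assume $\rho\ge0$. Add a constant to $h$ so that it takes values in $[0,H/16]$.

At $s\in\mathcal C_j$, play maximin in $r+Ph_{\varepsilon_j}$. Against every $b$, we have $\mathbb E[r+\Delta']\ge J^*-\varepsilon$. Thus $X=r-\rho+\Delta$ satisfies
$$\mathbb EX\ge8(1+D_0^2)/H+\mathbb EU/3.$$
On the other hand, $X^2\le2+2D_0^2+2\,sp(h)U$, so
$$4\,\mathbb EX^2/H\le8(1+D_0^2)/H+\mathbb EU/3.$$
Therefore $(\rho,h)$ is a certificate. ∎

## 6 Conclusion

For the running maximum of the regret, a learner can match the exponent of an informed player in every finite stochastic game. This exponent is a property of the game and can be any rational number in $(0,1)$. Above $1/2$, it is the exponent of the informed stopping game (1).

Our algorithms are model-based, so we do not settle the questions of [8] about DONQ-learning itself. We leave open whether Theorem 1 can be achieved with $O(SAB)$ memory, whether its factor $S^2AB$ is optimal, and whether Theorem 2 can be achieved in polynomial time.

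## A Appendix

### A.1 Proof of Lemma 4

*There are finitely many exponents.* By (F1), the function $f(x,H)=J^W_\infty(x)-J^W_H(x)$ is semialgebraic. Its graph is described by the signs of finitely many polynomials $F(x,H,y)$, of degree at most some $N$.

Fix $x$ with $f(x,H)\sim cH^{-\alpha}$. At each point of the graph of $f(x,\cdot)$, some $F(x,\cdot,\cdot)$ that is not identically zero must vanish. Otherwise all signs would be locally constant, and the graph would contain an open subset of the plane.

One such polynomial vanishes on the graph along a sequence $H\to\infty$. Two of its monomials $H^iy^j$ and $H^{i'}y^{j'}$ must then have the same order. So $\alpha=(i-i')/(j-j')$ with $0\le i,i',j,j'\le N$. Thus $\theta_W$ takes finitely many values on $\Theta_W$.

Each level set is semialgebraic by (F1). Indeed, it is defined either by "$f$ is eventually zero" or by "$H^\alpha f$ has a finite positive limit" for a fixed rational $\alpha$.

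*The estimator.* Apply (F3) to these level sets. Among the cells that meet the closed ball with center $\hat x$ and radius $\xi$, choose one of smallest dimension, breaking ties in a fixed order. Let $\hat\theta_W(\hat x,\xi)$ be the value of $\theta_W$ on that cell.

Choose $\xi_0$ so that $2\xi_0$ is smaller than the distance from $x$ to every cell whose closure misses $x$. If $\|\hat x-x\|_\infty\le\xi\le\xi_0$, the ball meets the cell of $x$. Every other cell that it meets has $x$ in its closure, and so has larger dimension. The cell of $x$ is therefore chosen. ∎

### A.2 Proof of Proposition 1

**Part 1.** Fix integers $p,q\ge1$. The states are $1,\dots,p+1$, and the last one is absorbing. The actions are $a\in\{0,\dots,q\}$ and $b\in\{1,\dots,q+1\}$. By default, the state does not change and the reward is 1. In a state $s\le p$ there are three exceptions.

- If $a=b$, the state becomes $s+1$.
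- If $a=b-1<q$, the state becomes $s-1$. When $s=1$, it stays at 1 and the reward is 0.
- If $(a,b)=(q,q+1)$, the reward is 0.

Write $x_s=h(s+1)-h(s)$ and $x_0=1$. The inequality $\Psi h\ge h+1-\varepsilon$ means that, at each $s\le p$, some mixed action $\mu$ satisfies
$$\mu_q\le\varepsilon,\qquad\mu_bx_s-\mu_{b-1}x_{s-1}\ge-\varepsilon\quad(1\le b\le q).\tag{7}$$

For $\varepsilon\le1$, a solution is $\mu_a\propto\varepsilon^{a/q}$ and $x_s=\varepsilon^{-s/q}$. So the value is 1 at every state, and an informed player can guarantee $\mathbb E[\mathrm{Reg}(T)]\le\varepsilon T+p\varepsilon^{-p/q}$. The regret is nondecreasing in time. Markov's inequality with $\varepsilon=T^{-q/(p+q)}$ and Theorem 2 give $\theta\le p/(p+q)$.

Conversely, let $\varepsilon<(q+1)^{-2}$. Suppose $x_{s-1}\ge1$ and put $y=\max(1,x_s/x_{s-1})$. Then (7) gives $\mu_{b-1}\le y\mu_b+\varepsilon$, so every $\mu_a$ is at most $(q+1)\varepsilon y^q$. Summing over $a$,
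$$y\ge\big((q+1)^2\varepsilon\big)^{-1/q}>1.$$
By induction, $sp(h)\ge x_p\ge((q+1)^2\varepsilon)^{-p/q}$. A certificate $(J_H,h)$ satisfies (7) for every $\varepsilon\ge1-J_H$ and has $sp(h)\le H/16$. Hence $1-J_H\ge C_G^{-1}H^{-q/p}$, and $\theta\ge p/(p+q)$.

**Part 2.** The rows are $(i,u)$ and the columns are $(j,v)$, with $i,j\in\{1,\dots,q\}$ and $u,v\in\{\pm1\}$. The reward is $1/2+g$, where $g=uv/2$ if $i=j$, $g=1/2$ if $i=j+1$, and $g=0$ otherwise.

The learner guarantees $1/2$ by using a fair sign. The opponent holds it to $1/2$ by using $j=q$ and a fair sign. So $J^*=1/2$ and $\mathrm{Stop}\equiv0$.

Write $\rho=1/2-\varepsilon$, so that $X=g+\varepsilon$. Let $p_i$ be the learner's probability of index $i$, with $p_{q+1}=0$. Averaging the certificate inequalities for the columns $(j,1)$ and $(j,-1)$ gives $\varepsilon+p_{j+1}/2\ge p_j/H$. Hence $p_j\le qH^q\varepsilon$ for all $j$, and $\varepsilon\ge q^{-2}H^{-q}$.

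Conversely, let $\lambda=8/H\le1/2$, $p_i\propto\lambda^i$ and $\varepsilon=\lambda^q$, and use fair signs. Against column $(j,v)$,
$$\mathbb EX=\varepsilon+p_{j+1}/2,\qquad\mathbb EX^2\le(p_j+p_{j+1})/2+2\varepsilon^2.$$
Therefore $\mathbb E\varphi_4(X)\ge\frac34\varepsilon+\frac38p_{j+1}-2p_j/H$. This is nonnegative, because $p_{j+1}=\lambda p_j$ for $j<q$ and $p_q\le\lambda^{q-1}$. Thus $J^*-J_H\asymp H^{-q}$ and $\theta=1/(q+1)$. ∎

### A.3 Proof of Proposition 2

**(i)** In the initial state, action 1 pays $1/2$ and stays. Action 2 pays 0 and moves, with probability $p$, to an absorbing state that pays 1. Let $\kappa=\sqrt T/5\ge1$.

For $p=0$, we have $J^*=1/2$ and $\mathrm{Med}(T)=0$. If the claim fails in this MDP, then with probability above $3/4$ the algorithm uses action 2 at most $2\kappa$ times.

Now take $p=1/(8\kappa)$. Then $J^*=1$, and always using action 2 shows that $1+\mathrm{Med}(T)\le1+1/p\le9\kappa$. By coupling the two MDPs, the algorithm never leaves the initial state with probability at least $\frac34(1-2\kappa p)=9/16$. Its regret is then at least $T/2>9\kappa^2$.

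**(ii)** The initial state pays 0. Action $a\in\{1,2\}$ leads to the absorbing state $a$ with probability $10/T$, and otherwise stays. One absorbing state pays 1 and the other pays $1/2$. The two MDPs differ by exchanging them, and both have $J^*=1/2$.

An informed player reaches the better state within $T/2$ rounds with probability at least $1-e^{-5}>0.99$, and then $\mathrm{Reg}(T)\le0$. From an absorbing state, the regret is never positive.

With probability at least $0.9$, any algorithm spends the first $T/100$ rounds in the initial state. Couple the two MDPs until absorption. On that event, in at least one of them the reward never exceeds $1/2$, so $\mathrm{Reg}(T)\ge T/200$. Averaging over the two MDPs gives the claim.

**(iii)** States 0 and 1 pay 0 and 1 respectively, and the state switches with probability $p=T^{-1/2}$. Then $J^*=1/2$. The Bellman equation has a solution of span $1/(2p)$, so $\mathrm{Stop}(T)\le\sqrt T$.

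Let $(1/2-\varepsilon,h)$ be a certificate with $\varepsilon\le1/4$, and let $x=h(1)-h(0)$. The inequality at state 0 gives $px\ge1/4$, so $x-1/2\ge1/(8p)$. Averaging the inequalities at the two states gives
$$\varepsilon\ge\frac{4p}H\Big(x-\frac12\Big)^2\ge\frac1{16pH}.$$
With $L=1+\mathrm{Med}(T)$ and $H=72L$, Lemma 2(b) yields $4L/T\ge\min\{1/4,\,1/(1152\,pL)\}$. Hence $L\ge cT^{3/4}$ for an absolute constant $c>0$. ∎
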